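# An elementary proof of the oracle inequality for density estimation on bounded domains under mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this article we give a short proof of the oracle-type inequality of Bertin, Klutchnikoff, León and Prieur (2020) for the joint selection of a boundary kernel and a bandwidth from geometrically β-mixing data. The proof uses no coupling, no blocks and no concentration inequality. When the squared stochastic error is expanded, the empirical majorant of the procedure absorbs the diagonal, and a second moment suffices for the rest. The estimator and the assumptions are unchanged. The conclusion is slightly stronger: there is no additive remainder, the mixing constants affect only a lower-order term, and the factor $\sqrt2$ in the majorant may be omitted.

**MSC 2010 subject classifications:** Primary 62G07; secondary 60G10.

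**Keywords and phrases:** Goldenshluger–Lepski method, boundary kernels, absolute regularity, degenerate U-statistics.

**Contents**

1. Introduction
2. Statistical framework
3. Statistical procedure
4. Main results
5. Proofs

Appendix A: Other sequences of kernels

Appendix B: The constants depend on the volume of the domain

## 1. Introduction

We consider the estimation of a density $f$ on a known bounded domain $\mathcal D\subset\mathbb R^d$ from $n$ consecutive observations of a stationary process. Bertin, Klutchnikoff, León and Prieur (2020), hereafter BKLP, treated this problem for geometrically β-mixing processes, extending the work of Bertin et al. (2019) on independent data in a cube. They orient a one-sided kernel towards the interior of $\mathcal D$, and choose its order and its bandwidth by the method of Goldenshluger and Lepski (2011). Their main result (BKLP, Theorem 3) is an oracle-type inequality in $\mathbb L_2$. It yields adaptation over Hölder classes of every smoothness (BKLP, Theorem 4). Our purpose is to prove these results by elementary means.

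The proof in BKLP is the only one we know. It replaces the sample by independent blocks through the coupling of Berbee (1979), writes the $\mathbb L_2$ norm as the supremum of an empirical process, and applies Bousquet's form of Talagrand's inequality with variance bounds from Viennet (1997). Since the majorant is random, a second deviation argument compares it with a deterministic one. Coupling followed by concentration is also the route taken for projection estimators by Comte and Merlevède (2002), Lerasle (2011) and Asin and Johannes (2016). Later work concerns other estimators: see Ammous et al. (2023) for mixing data in $\mathbb R^d$, and Bertin and Klutchnikoff (2026) for pointwise estimation on singular domains from independent data.

Another line of work expands the integrated squared error into a diagonal sum and a degenerate U-statistic. Hall (1984) used this expansion to prove a central limit theorem, and Takahata and Yoshihara (1987) did so for β-mixing sequences. Moment calculations also underlie the asymptotic optimality of cross-validation under mixing (Hart and Vieu, 1990). For independent data, Lerasle et al. (2016) and Lacour et al. (2017) derive oracle inequalities from exponential bounds for degenerate U-statistics.

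We use the same expansion, together with two observations. First, up to a negligible centering term, the diagonal sum is the very statistic from which BKLP build their majorant. It therefore cancels sample by sample, and its fluctuations need no study. Second, an exponentially small overshoot of the majorant is more than the theorem requires. The second moment of the U-statistic saves a factor $h^d\log^2(h^{-d})$ at bandwidth $h$, and this pays for summing over all the candidates. That second moment is computed by the index counting of Yoshihara (1976); see also Dehling and Wendler (2010, Section 3). The deterministic step is the usual Goldenshluger–Lepski comparison, in a form involving only the smaller bandwidths, as in Comte and Johannes (2012). All these steps are proved below.

Sections 2 and 3 recall the framework and the procedure of BKLP, and Section 4 states the results. Section 5 contains the proofs; the oracle inequality needs only Sections 5.1, 5.3, 5.4 and 5.6. The appendices are complements and are not used for the two theorems.

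## 2. Statistical framework

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary process with values in $\mathcal D$ and marginal density $f$. We observe $X_1,\dots,X_n$. The five assumptions below are those of BKLP, with the same numbering.

### 2.1. Assumptions on the law of the process

For $q\ge1$ let
$$\beta(q)=\sup\frac12\sum_{i,j}\big|\mathbf P(E_i\cap F_j)-\mathbf P(E_i)\mathbf P(F_j)\big|,$$
where $(E_i)$ and $(F_j)$ range over the finite partitions measurable for $\sigma(X_s:s\le0)$ and $\sigma(X_s:s\ge q)$ respectively. Fix $f_\infty>0$, $c>0$ and $0<\rho<1$.

**Assumption 1.** *The density $f$ is bounded by $f_\infty$.*

**Assumption 2.** *For every $q\ge1$, $\beta(q)\le c\rho^q$.*

**Assumption 3.** *For every $q\ge1$, the pair $(X_1,X_{q+1})$ has a density on $\mathcal D^2$ bounded by $f_\infty$.*

We use mixing only in the following form. Let $\xi$ be a vector of observations with indices at most $t$, and $\eta$ a vector of observations with indices at least $t+q$. For every bounded measurable $F$,
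$$\Big|\mathbf EF(\xi,\eta)-\int F\,d(\mathbf P_\xi\otimes\mathbf P_\eta)\Big|\le2\|F\|_\infty\,\beta(q).\tag{1}$$
Indeed, by the definition of $\beta(q)$, the laws $\mathbf P_{(\xi,\eta)}$ and $\mathbf P_\xi\otimes\mathbf P_\eta$ differ by at most $\beta(q)$ on finite unions of rectangles. By the monotone class theorem the same holds on all Borel sets.

### 2.2. Geometric assumptions on the domain

**Assumption 4.** *The set $\mathcal D$ is nonempty, open, connected and contained in $[-R,R]^d$.*

**Assumption 5.** *There are $0<r<1$ and matrices $\mathbf A_1,\dots,\mathbf A_\kappa$ with $|\det\mathbf A_j|=1$ such that, for each $x\in\mathcal D$, one of them, denoted by $A_x$, satisfies $x+A_x^{-1}([0,r]^d)\subset\mathcal D$.*

The map $x\mapsto A_x$ is taken to be measurable. We write $|\mathcal D|$ for the volume of $\mathcal D$.

### 2.3. Framework

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ be the inner product and the norm of $\mathbb L_2(\mathcal D)$. Norms of univariate kernels are taken on $[0,1]$. The risk of an estimator $\tilde f$ is
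$$R_n(\tilde f,f)=\big(\mathbf E\|\tilde f-f\|_2^2\big)^{1/2}.$$
For $\gamma,L>0$, let $\lfloor\gamma\rfloor$ be the largest integer strictly below $\gamma$. The Hölder class $\mathcal H_{\mathcal D}(\gamma,L)$ consists of the functions with partial derivatives up to order $\lfloor\gamma\rfloor$ such that
$$\sum_{|\alpha|=\lfloor\gamma\rfloor}|D^\alpha f(y)-D^\alpha f(x)|\le L|y-x|_1^{\gamma-\lfloor\gamma\rfloor},\qquad x,y\in\mathcal D.$$

The letter $C$ denotes a constant depending only on $c,\rho,f_\infty,\kappa,|\mathcal D|$, and $C'$ a constant depending only on $\gamma,L,f_\infty,d,R,r$. Both may change from line to line.

## 3. Statistical procedure

### 3.1. Family of estimators

Let $(\varphi_j)_{j\ge0}$ be the orthonormal Legendre polynomials on $[0,1]$, for which $\varphi_j(0)^2=2j+1$. Set $K_m=\sum_{j=0}^m\varphi_j(0)\varphi_j$ on $[0,1]$ and $K_m=0$ elsewhere. Orthonormality gives
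$$\int_0^1K_mP=P(0)\quad\text{if }\deg P\le m,\qquad\qquad\|K_m\|_1\le\|K_m\|_2=m+1.\tag{2}$$
For an integer $\ell\ge1$, with $[\cdot]$ the integer part, put
$$h(\ell)=e^{-\ell},\qquad m_n(\ell)=\Big[\frac{\log n}{2\ell}+\frac12\Big],\qquad\mathbf K_\ell(s)=\frac1{h^d(\ell)}\prod_{i=1}^dK_{m_n(\ell)}\Big(\frac{s_i}{h(\ell)}\Big).$$
The estimators of BKLP are
$$\hat f_\ell(x)=\frac1n\sum_{i=1}^n\mathbf K_\ell\big(A_x(X_i-x)\big),\qquad x\in\mathcal D.$$
Given $c_1,c_2>0$, the index $\ell$ ranges over
$$\mathcal L_n=\big\{\ell\ge1:\ n^{-1}(\log n)^{c_2}<h^d(\ell)<(\log n)^{-2(1+c_1)}\big\}.$$
We assume that $\mathcal L_n$ is nonempty, so that the procedure exists, and that $n\ge3$. The case $n=2$ is settled at the end of Section 5.4. Every $\ell\in\mathcal L_n$ then satisfies
$$(\log n)^2\le e^{d\ell}\le n,\qquad\qquad\tfrac12\log n\le\ell\,\big(m_n(\ell)+1\big)\le2\log n.\tag{3}$$
The last inequality uses $\ell\le\log n$, which also shows that $\mathcal L_n$ has at most $\log n$ elements.

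The two terms of the oracle bound are
$$b(\ell)=\max_{k\in\mathcal L_n,\ k\ge\ell}\|\mathbf E\hat f_k-f\|_2,\qquad\qquad v(\ell)=\frac{\|K_{m_n(\ell)}\|_2^d}{\sqrt{nh^d(\ell)}}.$$
The following bias estimate is of a standard kind. It serves only to pass from the oracle inequality to rates.

**Proposition 1.** *Under Assumptions 1, 4 and 5, if $f\in\mathcal H_{\mathcal D}(\gamma,L)$, $\ell\in\mathcal L_n$ and $h(\ell)\le r$, then*
$$\|\mathbf E\hat f_\ell-f\|_2\le C'\,\|K_{m_n(\ell)}\|_2^d\,\big(h^\gamma(\ell)+n^{-1/2}\big).$$

### 3.2. Selection rule

Fix $\tau>0$ and $a\ge1$. The procedure of BKLP is the case $a=\sqrt2$. Define
$$\hat\Gamma^2(\ell)=\frac{h^d(\ell)}n\sum_{i=1}^n\int_{\mathcal D}\mathbf K_\ell^2\big(A_x(X_i-x)\big)\,dx,\qquad\widehat M(\ell)=a\,\frac{\hat\Gamma(\ell)+\tau\|K_{m_n(\ell)}\|_2^d}{\sqrt{nh^d(\ell)}},$$
$$\widehat B(\ell)=\max_{k\in\mathcal L_n}\big\{\|\hat f_{\ell\wedge k}-\hat f_k\|_2-\widehat M(k)-\widehat M(\ell\wedge k)\big\}_+.$$
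The selected estimator is
$$\widehat f=\hat f_{\widehat\ell},\qquad\widehat\ell\in\operatorname*{arg\,min}_{\ell\in\mathcal L_n}\big(\widehat B(\ell)+\widehat M(\ell)\big).$$

Our only probabilistic estimate concerns the amount by which the stochastic error exceeds the majorant,
$$Z(\ell)=\big\{\|\hat f_\ell-\mathbf E\hat f_\ell\|_2-\widehat M(\ell)\big\}_+.$$

**Proposition 2.** *Under Assumptions 1–5, for every $\ell\ge1$,*
$$\mathbf EZ^2(\ell)\le\frac{C}{\tau^2}\,\frac{(d\ell)^2\,\|K_{m_n(\ell)}\|_2^{2d}}{n}.$$

## 4. Main results

**Theorem 3 (Oracle-type inequality).** *Under Assumptions 1–5, there is a constant $\Upsilon_0$, depending only on $c,\rho,f_\infty,\kappa$ and $|\mathcal D|$, such that*
$$R_n(\widehat f,f)\le3\min_{\ell\in\mathcal L_n}\Big\{b(\ell)+\Big(a(\sqrt\kappa+\tau)+\frac{\Upsilon_0}{\tau(\log n)^{1/4}}\Big)v(\ell)\Big\}.\tag{4}$$

Take $a=\sqrt2$ and $\Upsilon_1=3\sqrt2(\sqrt\kappa+\tau)+3\Upsilon_0/\tau$. Then (4) gives Theorem 3 of BKLP, namely
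$$R_n(\widehat f,f)\le\Upsilon_1\min_{\ell\in\mathcal L_n}\big(b(\ell)+v(\ell)\big)+\Upsilon_2\,n^{-1/2},\tag{5}$$
and one may even take $\Upsilon_2=0$.

**Theorem 4 (Adaptive estimation).** *Let Assumptions 4 and 5 hold. For all $\gamma,L>0$,*
$$\limsup_{n\to\infty}\ n^{\gamma/(2\gamma+d)}\sup R_n(\widehat f,f)\le C'a(\sqrt\kappa+\tau),$$
*where the supremum is over the processes that satisfy Assumptions 1–3 with $f\in\mathcal H_{\mathcal D}(\gamma,L)$.*

**Remark 1.** BKLP introduced the factor $\sqrt2$ to accommodate the coupling (see their Remark 2). The case $a=1$ shows that it is not needed. Note also that $c$ and $\rho$ do not appear in the bound of Theorem 4.

**Remark 2.** The domain is fixed in BKLP, and its parameters are not listed among those on which their constants depend. They do enter their proofs: the volume, for instance, appears in step 4 of their Section 7.3. We make this dependence explicit. Appendix B shows that the dependence of (5) on $|\mathcal D|$ cannot be removed.

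**Remark 3.** BKLP observe in their Remark 1 that the Legendre kernels may be replaced by any kernels of order $m$ whose sup-norm grows polynomially in $m$. Appendix A recovers this extension by the same method, with a higher moment.

## 5. Proofs

### 5.1. Preliminary notations and a technical lemma

Fix $\ell\ge1$ and write $h=h(\ell)$ and $K=K_{m_n(\ell)}$. For $u\in\mathcal D$, define $\Phi_u\in\mathbb L_2(\mathcal D)$ by
$$\Phi_u(x)=h^{d/2}\,\|K\|_2^{-d}\,\mathbf K_\ell\big(A_x(u-x)\big).$$
With this notation,
$$\hat f_\ell=\frac{v(\ell)}{\sqrt n}\sum_{i=1}^n\Phi_{X_i},\qquad\widehat M(\ell)=a\,v(\ell)\big(\sqrt T+\tau\big),\qquad\text{where }T=\frac1n\sum_{i=1}^n\|\Phi_{X_i}\|_2^2.\tag{6}$$
Since $|\det A_x|=1$ and $\|K\|_1\le\|K\|_2$, a change of variables gives $\int_{\mathcal D}|\Phi_u(x)|\,du\le h^{d/2}$. Changing variables on each of the $\kappa$ sets $\{x:A_x=\mathbf A_j\}$ gives $\int_{\mathcal D}|\Phi_u(x)|\,dx\le\kappa h^{d/2}$ and $\int_{\mathcal D}\Phi_u^2(x)\,dx\le\kappa$. Hence, by Fubini's theorem,
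$$\|\Phi_u\|_2^2\le\kappa,\qquad\qquad\int_{\mathcal D}|\langle\Phi_u,\Phi_y\rangle|\,dy\le\kappa h^d.\tag{7}$$

Let $\mu=\mathbf E\Phi_{X_1}$ and $H(u,y)=\langle\Phi_u-\mu,\Phi_y-\mu\rangle$. By (7) and Assumption 1, $|\langle\Phi_u,\mu\rangle|\le\kappa f_\infty h^d$ for every $u$. Averaging over $u$ gives the same bound for $\|\mu\|_2^2$. Therefore
$$|H(u,y)-\langle\Phi_u,\Phi_y\rangle|\le3\kappa f_\infty h^d.\tag{8}$$
The function $H$ is symmetric, and for all $u,y\in\mathcal D$ it satisfies
$$\mathbf EH(u,X_1)=0,\qquad|H(u,y)|\le4\kappa,\qquad\int_{\mathcal D}|H(u,z)|\,dz\le Ch^d.\tag{9}$$
The next lemma is proved in Section 5.6.

**Lemma 5.** *Under Assumptions 1–5, the statistic $U=\frac1n\sum_{i\ne j}H(X_i,X_j)$ satisfies $\mathbf EU^2\le C(d\ell)^2h^d$.*

### 5.2. Proof of Proposition 1

Write $m=m_n(\ell)$. Fix $x\in\mathcal D$ and set $g(s)=f(x+A_x^{-1}s)$ for $s\in[0,r]^d$. The convex set $x+A_x^{-1}([0,r]^d)$ lies in $\mathcal D\subset[-R,R]^d$, so $|A_x^{-1}s|_1\le(2dR/r)|s|_\infty$ on $[0,r]^d$. Taylor's formula at $x$ provides a polynomial $P$ of degree at most $\lfloor\gamma\rfloor$ such that $P(0)=f(x)$ and
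$$|g(s)-P(s)|\le L|A_x^{-1}s|_1^\gamma\le C'|s|_\infty^\gamma,\qquad s\in[0,r]^d.$$
As $|g|\le f_\infty$, the polynomial $P$ is bounded by $C'$ on $[0,r]^d$. So are its coefficients, by equivalence of norms in finite dimension. Let $Q$ be the sum of the terms of $P$ of degree at most $m$. Then $|g(hs)-Q(hs)|\le C'(h^\gamma+h^{m+1})$ for $s\in[0,1]^d$. By (2),
$$|\mathbf E\hat f_\ell(x)-f(x)|=\Big|\int_{[0,1]^d}\prod_{i=1}^dK(s_i)\,\big(g(hs)-Q(hs)\big)\,ds\Big|\le C'\|K\|_2^d\,(h^\gamma+h^{m+1}).$$
Finally, $h^{m+1}\le n^{-1/2}$ by (3), and $|\mathcal D|\le(2R)^d$. ∎

### 5.3. Proof of Proposition 2

Put $W=|U|+3\kappa f_\infty h^d$. Expand the square and apply (8) to the diagonal terms:
$$\|\hat f_\ell-\mathbf E\hat f_\ell\|_2^2=\frac{v^2(\ell)}n\sum_{i,j=1}^nH(X_i,X_j)\le v^2(\ell)\,(T+W).$$
Now $\sqrt{T+W}\le\sqrt T+\sqrt W$, while $\widehat M(\ell)\ge v(\ell)(\sqrt T+\tau)$ by (6). The term $\sqrt T$ cancels, and
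$$Z(\ell)\le v(\ell)\big(\sqrt W-\tau\big)_+\le v(\ell)\,W/\tau.\tag{10}$$
Lemma 5 gives $\mathbf EW^2\le C(d\ell)^2h^d$. Since $v^2(\ell)h^d=\|K\|_2^{2d}/n$, the proposition follows. ∎

### 5.4. Proof of Theorem 3

Fix $\ell\in\mathcal L_n$. The index $k$ always ranges in $\mathcal L_n$.

**1. A pathwise bound.** Let $\Delta=b(\ell)+\max_{k\ge\ell}Z(k)$, so that
$$\|\hat f_k-f\|_2\le\widehat M(k)+\Delta\qquad\text{for all }k\ge\ell.\tag{11}$$
In the maximum defining $\widehat B(\ell)$, the terms with $k\le\ell$ vanish, and the others are at most $2\Delta$ by (11). The definition of $\widehat\ell$ then gives
$$\widehat B(\widehat\ell)+\widehat M(\widehat\ell)\le\widehat M(\ell)+2\Delta.$$
If $\widehat\ell\ge\ell$, then (11) with $k=\widehat\ell$ yields $\|\widehat f-f\|_2\le\widehat M(\ell)+3\Delta$. If $\widehat\ell<\ell$, then
$$\|\widehat f-\hat f_\ell\|_2\le\widehat B(\widehat\ell)+\widehat M(\widehat\ell)+\widehat M(\ell)\le2\widehat M(\ell)+2\Delta,$$
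and we add (11) with $k=\ell$. In both cases $\|\widehat f-f\|_2\le3\widehat M(\ell)+3\Delta$. Since $T\le\kappa$ by (7), we obtain
$$R_n(\widehat f,f)\le3b(\ell)+3a(\sqrt\kappa+\tau)v(\ell)+3\Big(\sum_{k\ge\ell}\mathbf EZ^2(k)\Big)^{1/2}.\tag{12}$$

**2. Summation.** Write $w_k=\|K_{m_n(k)}\|_2=m_n(k)+1$. For $k\ge\ell$ we have $w_k\le w_\ell$, and $kw_k\le4\ell w_\ell$ by (3). Hence $kw_k^d\le4\ell w_\ell^d$. There are at most $\log n$ values of $k$, so Proposition 2 gives
$$\sum_{k\ge\ell}\mathbf EZ^2(k)\le\frac C{\tau^2}(\log n)\frac{(d\ell)^2w_\ell^{2d}}n=\frac C{\tau^2}(\log n)(d\ell)^2e^{-d\ell}\,v^2(\ell)\le\frac{C\,v^2(\ell)}{\tau^2\sqrt{\log n}}.\tag{13}$$
The last step uses $t^2e^{-t}\le9e^{-3t/4}$ for $t\ge0$, and $e^{d\ell}\ge(\log n)^2$. Inserting (13) in (12) proves (4). ∎

If $n=2$, Proposition 2 and (12) remain valid. On $\mathcal L_2$ we have $w_k=1$, $v(k)\ge1$ and $e^{dk}<2(\log2)^{-c_2}$. The sum in (12) is thus at most $\tau^{-2}v^2(\ell)$ times a constant, and (4) holds with $\Upsilon_0$ depending also on $c_2$.

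### 5.5. Proof of Theorem 4

Let $\ell=\lceil(2\gamma+d)^{-1}\log n\rceil$, so that $h(\ell)\le n^{-1/(2\gamma+d)}\le e\,h(\ell)$. For large $n$ we have $\ell\in\mathcal L_n$ and $h(\ell)\le r$. For all $k\ge\ell$ we have $m_n(k)+1\le\gamma+(d+3)/2$. By Proposition 1 and the definition of $v$, both $b(\ell)$ and $v(\ell)$ are therefore at most $C'n^{-\gamma/(2\gamma+d)}$. It remains to apply (4) and let $n\to\infty$. ∎

### 5.6. Proof of Lemma 5

The quantity $n^2\,\mathbf EU^2$ is the sum, over $i\ne j$ and $i'\ne j'$, of the terms
$$\theta=\mathbf E\big[H(X_i,X_j)H(X_{i'},X_{j'})\big].$$
Following Yoshihara (1976), sort the four indices as $t_1\le t_2\le t_3\le t_4$ and set $q=\max(t_2-t_1,\,t_4-t_3)$. At most $24(2q+1)n^2$ quadruples have a given $q$, because a quadruple is determined by $t_2$, $t_3$, the two outer gaps and an ordering.

We bound $\theta$ in two ways. By (9) and Assumption 3,
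$$|\theta|\le4\kappa\,\mathbf E|H(X_i,X_j)|\le4\kappa f_\infty\int_{\mathcal D^2}|H|\le Ch^d.$$
Next suppose that $q=t_2-t_1\ge1$. Then $X_{t_1}$ occurs exactly once in the product. If it were independent of $(X_{t_2},X_{t_3},X_{t_4})$, the product would have mean zero by (9). So (1) gives $|\theta|\le32\kappa^2\beta(q)$. If $q=t_4-t_3\ge1$, the same argument applies to $X_{t_4}$.

Thus $|\theta|\le C\min(h^d,\rho^q)$ for every $q\ge0$. Let $q_0=\lceil d\ell/\log(1/\rho)\rceil$, so that $\rho^{q_0}\le h^d$ and $1\le q_0\le Cd\ell$. Splitting the sum at $q_0$,
$$\mathbf EU^2\le C\sum_{q\ge0}(2q+1)\min(h^d,\rho^q)\le Ch^d\Big(q_0^2+\sum_{j\ge0}(2q_0+2j+1)\rho^j\Big)\le C(d\ell)^2h^d.\qquad∎$$

## Appendix A: Other sequences of kernels

Let the $K_m$ now be any functions supported in $[0,1]$ that satisfy the first property in (2) and $\|K_m\|_\infty\le\Lambda(m+1)^\lambda$, where $\Lambda,\lambda>0$. We show that (5) still holds; adaptation then follows as in Section 5.5. In this appendix $C$ may also depend on $\tau,d,c_1,\Lambda,\lambda$.

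The proof of Theorem 3 used the value of $\|K_m\|_2$ only after (12). It therefore suffices to prove that $\sum_{\ell\in\mathcal L_n}\mathbf EZ^2(\ell)\le C/n$. Put $N=\log n$ and fix an integer $p$ with $2c_1(p-1)\ge2\lambda d+3$.

**Step 1.** We claim that, for $\ell\in\mathcal L_n$,
$$\mathbf EU^{2p}\le C\big\{(N^2h^d)^p+N^{4p}h^d/n\big\}.\tag{14}$$
Expand $(nU)^{2p}$ into at most $n^{4p}$ products $\prod_{s=1}^{2p}H(X_{i_s},X_{j_s})$ with $i_s\ne j_s$. Let $q=\lceil(2p+2)N/\log(1/\rho)\rceil$. Sort the $4p$ indices of a product, with multiplicity, and cut the list into groups at every gap of length at least $q$. At most $Cn^Jq^{4p-J}$ products have $J$ groups.

By $J-1$ applications of (1), making the groups independent changes the mean of a product by at most $C\beta(q)\le Cn^{-2p-2}$. The total effect on $\mathbf EU^{2p}$ is at most $Cn^{-2}\le Ch^d/n$. Once the groups are independent, a group of size one forces mean zero, by (9). Only two cases remain.

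- If $J\le2p-1$, bound all factors but one by $4\kappa$. The two variables in the last factor have a bounded joint density, so the mean is at most $Ch^d$ in absolute value. These products contribute at most $Cq^{4p}h^d/n$.
- If $J=2p$, each group consists of two indices, equal or not. The distinct variables then have a joint density bounded by $f_\infty^{2p}$. The graph on the distinct indices with edges $\{i_s,j_s\}$ has at least $2p$ vertices, none of them isolated. It therefore has a spanning forest with at least $p$ edges. Bound the factors outside the forest by $4\kappa$, and integrate out the leaves one by one using (9). The mean is at most $Ch^{dp}$ in absolute value, so these products contribute at most $Cq^{2p}h^{dp}$.

Since $q\le CN$, this proves (14).

**Step 2.** The bound (14) also holds for $\mathbf EW^{2p}$. The first inequality in (10) gives $Z(\ell)\le v(\ell)\tau^{1-2p}W^p$. Moreover $v^2(\ell)h^d\le CN^{2\lambda d}/n$ and $N^2h^d\le N^{-2c_1}$. Hence
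$$\sum_{\ell\in\mathcal L_n}\mathbf EZ^2(\ell)\le\frac{CN^{2\lambda d+1}}n\Big(N^{2-2c_1(p-1)}+\frac{N^{4p}}n\Big)\le\frac Cn.\qquad∎$$

## Appendix B: The constants depend on the volume of the domain

Take $d=1$, $\kappa=2$ and $c=f_\infty=1$, and fix $a,\tau,c_1,c_2$. We show that, for $\rho$ close enough to $1$, no constants $\Upsilon_1,\Upsilon_2$ make (5) true on all the intervals $\mathcal D=(0,V)$, where $V\ge2$ is an integer. The mechanism is the failure of the selection rule when the majorant is too small, as in Lacour and Massart (2016).

**Step 1.** Let $r=1/2$, with $A_x=1$ for $x\le V/2$ and $A_x=-1$ otherwise. Divide $\mathcal D$ into $V^2$ cells of length $1/V$. At each time, keep the current cell with probability $\rho$, and otherwise draw a cell uniformly. Given the cells, draw the $X_i$ independently and uniformly in them. The stationary process has $f=1/V$, pair densities bounded by $1$, and $\beta(q)\le\rho^q$. Every $\hat f_\ell$ is unbiased. So the right-hand side of (5) does not depend on $V$, and for large $n$ it is at most $n^{-1/2}$ times a power of $\log n$.

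**Step 2.** Let $n_1,\dots,n_J$ be the lengths of the runs of the sample between successive draws of a cell. Put $S^2=n^{-1}\sum_jn_j^2$, so that $S^2\ge n/J$. Since $\mathbf EJ\le1+(1-\rho)n$, we can fix $\rho$ such that $E=\{S\ge7a(1+\tau)\}$ has probability at least $1/2$ for all large $n$.

Let $\ell^*=\max\mathcal L_n$. We have $\ell^*\sim\log n$, and $m_n(\ell)=1$ whenever $\frac13\log n<\ell\le\log n$. Together with (3), this gives, for large $n$,
$$v(\ell^*)\ge(\log n)^{-c_2/2},\qquad\qquad v(\ell)\le\tfrac23v(\ell^*)\quad\text{for }\ell\in\mathcal L_n,\ \ell<\ell^*.$$

**Step 3.** Fix such an $n$ and let $V\to\infty$. Each run has diameter at most $1/V$. With probability tending to one, the runs are at distance more than $2$ from one another and from $\{0,V/2,V\}$, and then $\widehat M(\ell)=a(1+\tau)v(\ell)$. By continuity of translations in $\mathbb L_2$, we have $\|\hat f_\ell\|_2=Sv(\ell)+o_{\mathbf P}(1)$. For $\ell<\ell^*$ it follows that
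$$\widehat B(\ell)+\widehat M(\ell)\ge\|\hat f_{\ell^*}\|_2-\|\hat f_\ell\|_2-\widehat M(\ell^*)\ge\big(S/3-a(1+\tau)\big)v(\ell^*)-o_{\mathbf P}(1).$$
On $E$ the main term is at least $\frac43a(1+\tau)v(\ell^*)$. Since $\widehat B(\ell^*)=0$, we get $\mathbf P(E\cap\{\widehat\ell\ne\ell^*\})\to0$. As $\|f\|_2\to0$,
$$\liminf_{V\to\infty}R_n(\widehat f,f)\ge v(\ell^*)\ge(\log n)^{-c_2/2}.$$
By Step 1, this contradicts (5) for large $n$. ∎
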